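# The Complexity of Optimal Byzantine Attacks on Perfect Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to compute an exactly optimal budgeted Byzantine attack on a distributed detection network organized as a perfect $a$-ary tree with $N$ nodes. The input lists one attack cost per level, in binary. The attacker then faces a knapsack problem whose profits are the subtree sizes $1,\ 1+a,\ 1+a+a^2,\dots$ For every fixed $a\ge2$, we prove that this problem is NP-hard, and that deciding whether the budget suffices to blind the fusion center (FC) is NP-complete. We also give a deterministic algorithm that, for fixed $a$, finds an optimal attack in time $2^{O(\sqrt{\log N\log\log N})}$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the first factor cannot be reduced to $2^{o(\sqrt{\log N})}$.

## I. Introduction

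In a multi-hop detection network, sensors send one-bit decisions to an FC through other sensors. A captured node, called a Byzantine, can falsify its own decision and every decision that it relays. Kailkhura, Brahma, Han and Varshney [1] analyzed such attacks on perfect $a$-ary trees. In their model, the damage depends only on the number of nodes whose decisions pass through a Byzantine, and the FC becomes blind when this number reaches half of the network.

Nodes near the FC are more valuable and cost more to capture, so an attacker with a budget must solve a knapsack problem. The authors of [1] note that knapsack problems are NP-hard in general. They design their topology algorithm so that it never solves this one, and they compute their examples by exhaustive search.

General hardness says nothing about this particular problem, because the tree fixes all the profits. They obey $R_{j+1}=aR_j+1$, where the term $+1$ is the relay's own decision. Without that term the profits would be powers of $a$, and the problem would be solvable in polynomial time. We ask whether this one extra decision per relay makes the optimal attack hard to compute, and if so, how hard.

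### A. Related Work

Marano, Matta and Tong [2] studied Byzantine attacks on parallel networks. For trees, the conference paper [3] treats minimum-cost blinding as a bounded knapsack problem and reports a polynomial-time algorithm. Our Theorem 2 shows that, unless P = NP, no exact algorithm that is polynomial in the input length handles all decreasing cost sequences. The sequel [4] considers an FC that knows the source of each bit. It solves the resulting attack problem when the ratio of the largest cost to the smallest is at most the minimum degree.

Both degenerate forms of the recurrence $R_{j+1}=aR_j+1$ are known to be easy. Dropping the $+1$ gives a knapsack with divisible sizes [5]. Setting $a=1$ gives arithmetic sizes, for which Deineko and Woeginger [6] found a polynomial algorithm. For the sizes $2^j-1$ themselves, greedy change-making is optimal when all coins cost the same [7]. We know of no earlier hardness result or subexponential algorithm for these sizes with arbitrary costs.

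General methods take time $N^{\Omega(1)}$ here when $a$ is fixed. Pseudo-polynomial knapsack algorithms, including recent ones [8], [9], are polynomial in the largest item size, which is $N/a$. Integer programming with one variable for each of the $K$ levels takes time $(\log K)^{O(K)}$ [10].

Our algorithm borrows three ideas. Sign constraints on large variables can be ignored, as in Gomory's relaxation [11]. An extreme solution has few large variables, by an exchange argument in the spirit of [12]. Our gluing of intervals of digit positions resembles the interval pairings of [13].

### B. Main Contributions

For every fixed $a\ge2$, we prove the following. Time bounds omit factors polynomial in the input length.

- Computing an optimal attack is NP-hard. Under ETH, it cannot be done in time $2^{o(\sqrt{\log N})}$ (Theorem 1).
- Deciding whether a budget can blind the FC is NP-complete (Theorem 2).
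- An optimal attack can be computed in time $2^{O(\sqrt{\log N\log\log N})}$ (Theorem 3). The time is polynomial when the ratio of the largest cost to the smallest is polynomially bounded (Corollary 1).

Under ETH, the complexity of the optimal attack is therefore $\exp\big((\log N)^{1/2+o(1)}\big)$.

Section II sets up the model. Section III proves the lower bounds, Section IV develops the algorithm, and Section V lists what remains open.

## II. System Model

### A. Tree topology and attack model

We use the model of [1]. The tree $T(K,a)$ is rooted at the FC and has $a^k$ nodes at each level $k=1,\dots,K$, where $a,K\ge2$. Capturing a node at level $k$ costs $c_k$, where $c_1>\dots>c_K$ are positive integers. A Byzantine *covers* itself and its descendants. Each path from a leaf to the FC may contain at most one Byzantine.

It is convenient to index levels by their *height* $j=K-k+1$. Let $x_j$ be the number of Byzantines of height $j$, and put $w_j=c_{K-j+1}$. A node of height $j$ covers
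$$R_j=\frac{a^j-1}{a-1}$$
nodes, so the attack $x$ has cost $w\cdot x$ and coverage $R\cdot x$. We set $R_0=0$. The network has $N=aR_K<2a^K$ nodes. Since $R_{j+1}>2R_j$, we have
$$R_1+\dots+R_j<2R_j. \tag{1}$$
By Kraft's inequality, a vector $x\in\mathbb Z_{\ge0}^K$ can be realized with at most one Byzantine per path if and only if $\sum_j x_ja^{j-1}\le a^K$.

### B. Performance metric

Suppose that all nodes have the same detection and false alarm probabilities $P_d>P_{fa}$. By [1, Theorem 1 and Lemma 2], the per-node Kullback–Leibler divergence under optimal bit flipping is strictly decreasing in $R\cdot x$ while $R\cdot x<N/2$. It is zero when $R\cdot x\ge N/2$. Put $M^*=\lceil N/2\rceil$. An *optimal attack* for the budget $C$ is thus a realizable $x$ that maximizes $\min\{R\cdot x,M^*\}$ subject to $w\cdot x\le C$.

For an integer $1\le M\le M^*$, define
$$\Gamma(M)=\min\{w\cdot x:\ x\in\mathbb Z_{\ge0}^K,\ R\cdot x\ge M\}. \tag{2}$$

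**Lemma 1.** *Every minimizer in (2) is realizable. In particular, its entries are at most $a^K$.*

*Proof.* Suppose that $\sum_jx_ja^{j-1}>a^K$, and list the Byzantines by non-increasing height. Each leaf count $a^{j-1}$ divides $a^K$ and all earlier leaf counts. Hence some proper initial part of the list has total leaf count exactly $a^K$. That part is cheaper than $x$ and covers at least $a^K\ge M^*$ nodes, a contradiction. ∎

### C. Computational problems

Given $K$, $w$, $C$ and $M\le M^*$, the problem COVER asks whether $\Gamma(M)\le C$. The problem BLIND is the case $M=M^*$. Numbers are written in binary, and $\ell\ge K$ denotes the input length.

Both problems are in NP by Lemma 1. An optimal attack decides both of them. Conversely, binary search on $M$ finds an optimal attack by solving (2) $O(\log N)$ times.

## III. Hardness of the Optimal Byzantine Attack

We first show that the costs can confine the attacker to a chosen family of attacks. Let
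$$\mathcal X_K(M)=\{x\in\mathbb Z_{\ge0}^K:\ R\cdot x=M\}.$$
Starting from this set, a *step* takes a rational affine function that is nonnegative on the current set, and keeps only the points where it vanishes. We say that the step *enforces* the corresponding equation.

**Lemma 2.** *Let the steps $f_1,\dots,f_q$ reduce $\mathcal X_K(M)$ to $\mathcal X'$, and let $f$ be a rational affine function. In polynomial time one can compute integers $0<w_1<\dots<w_K$ and $C$ such that:*

1. *every $x\in\mathbb Z^K_{\ge0}$ with $R\cdot x>M$ costs more than $C$;*
2. *some $x\in\mathcal X_K(M)$ costs at most $C$ if and only if $f(x)\le0$ for some $x\in\mathcal X'$.*

The proof is a standard lexicographic weighting and is given in Appendix A.

Next, we change coordinates. Replacing a Byzantine by its $a^g$ descendants $g$ levels below loses exactly $R_g$ covered nodes, wherever in the tree this is done. The new coordinates count such replacements.

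Given positive integers $g_1,\dots,g_s$, called *gaps*, put $j_i=g_i+\dots+g_s$ and $J=\{j_1,\dots,j_s\}$. Given also numbers $d_1,\dots,d_s$, define
$$y_1=d_1-x_{j_1},\qquad y_i=a^{g_{i-1}}y_{i-1}+d_i-x_{j_i}\quad(i\ge2). \tag{3}$$

**Lemma 3.** *On real vectors $x$ supported on $J$, the map $x\mapsto y$ is an affine bijection, and*
$$\sum_i(d_i-x_{j_i})R_{j_i}=\sum_iy_iR_{g_i}, \tag{4}$$
$$y_ia^{j_i}=\sum_{i'\le i}(d_{i'}-x_{j_{i'}})a^{j_{i'}}. \tag{5}$$
*Moreover, $x\ge0$ if and only if*
$$y_1\le d_1,\qquad y_i\le a^{g_{i-1}}y_{i-1}+d_i\quad(i\ge2). \tag{6}$$

*Proof.* Bijectivity, (5) and (6) follow directly from (3). With $j_{s+1}=0$, the left side of (4) equals $\sum_iy_i(R_{j_i}-a^{g_i}R_{j_{i+1}})$. Each bracket equals $R_{g_i}$. ∎

### A. Maximum-damage attacks

We reduce from INDEPENDENT SET on graphs with $m\ge1$ edges and no isolated vertices. This problem is NP-complete, and under ETH it cannot be solved in time $2^{o(m)}$ [14].

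**Theorem 1.** *For every fixed $a\ge2$, COVER is NP-complete. Under ETH, it cannot be solved in time $2^{o(\sqrt K)}\ell^{O(1)}$. Both statements hold even when the budget is too small to blind the FC.*

*Proof.* Number the edges $1,\dots,m$. For each vertex, write the list of its incident edges. For each edge, also write a list containing only that edge. Concatenate all lists to obtain $g_1,\dots,g_{3m}$, and put $s=3m+1$ and $g_s=m+2$. Let $d_i=1$ if position $i$ begins a list, and $d_i=0$ otherwise. Set
$$\Delta=R_1+\dots+R_m,\qquad M=\sum_id_iR_{j_i}-\Delta,\qquad K=j_1+1.$$
Then $K=O(m^2)$, and (1) gives $0<M<2R_{j_1}<R_K\le N/2$. We enforce three groups of equations.

*Step 1.* Enforce $\sum_{j\notin J}x_j=0$. By (4), the condition $R\cdot x=M$ becomes
$$\sum_iy_iR_{g_i}=\Delta. \tag{7}$$

*Step 2.* Use (5) and $a^j=(a-1)R_j+1$ to obtain
$$y_sa^{m+2}=(a-1)\Delta+\sum_i(d_i-x_{j_i})<(2a^m-m)+3m<a^{m+2}.$$
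Since $y_s$ is an integer, $y_s\le0$. Enforce $y_s=0$. Then (5) gives
$$y_ia^{j_i}=\sum_{i'>i}(x_{j_{i'}}-d_{i'})a^{j_{i'}}\ge-\sum_{i'>i}a^{j_{i'}}>-a^{j_i},$$
so every $y_i$ is nonnegative.

*Step 3.* For an edge $e$, let $Y_e$ be the sum of $y_i$ over the three positions with $g_i=e$. Equation (7) reads $\sum_eY_eR_e=\sum_eR_e$. Process $e=m,m-1,\dots,1$ in turn. If $Y_{e'}=1$ for all $e'>e$, then $Y_eR_e\le R_1+\dots+R_e<2R_e$. Hence $Y_e\le1$, and we enforce $Y_e=1$.

The remaining vectors $y$ have entries in $\{0,1\}$ and select each edge exactly once. For such vectors, (6) is vacuous at the first position of a list. At any other position of a list, it says that $y_i=1$ implies $y_{i-1}=1$. So $y$ selects a prefix of each list. Conversely, by Lemma 3, every choice of prefixes that selects each edge once gives a point of $\mathcal X_K(M)$ that survives all steps.

The vertices whose lists are selected in full are independent, since an edge between two of them would be selected twice. Conversely, given an independent set, we can select the lists of its vertices and the one-element lists of all remaining edges. Thus an independent set of size $\nu$ exists if and only if some surviving point satisfies
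$$\nu-\sum_v y_{\mathrm{last}(v)}\le0,$$
where $\mathrm{last}(v)$ is the last position in the list of vertex $v$.

Lemma 2 turns this into an equivalent COVER instance of length $m^{O(1)}$. No affordable attack covers more than $M<N/2$ nodes, so the FC cannot be blinded. The ETH bound follows from $K=O(m^2)$. ∎

As an illustration, take $a=2$ and a graph with one edge. The gaps are $(1,1,1,3)$, the profits at the heights in $J$ are $63,31,15,7$, and $M=108$. Three attacks survive, one for each list:
$$108=3\cdot31+15=63+3\cdot15=63+31+2\cdot7.$$

### B. Blinding attacks

Theorem 1 uses the freedom to choose $M$. For blinding, the tree fixes the target as well as the profits, and only the costs are free. We show that the blinding problem of a deeper tree contains the previous instances.

**Theorem 2.** *For every fixed $a\ge2$, BLIND is NP-complete. Under ETH, it cannot be solved in time $2^{o(K^{1/4})}\ell^{O(1)}$.*

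*Proof.* Let $(K_0,w^0,C_0,M_0)$ be an instance constructed in Theorem 1. It satisfies $M_0<R_{K_0}$. By part 1 of Lemma 2, it asks whether some $\xi\in\mathcal X_{K_0}(M_0)$ has $w^0\cdot\xi\le C_0$.

Let $\eta$ be the least positive element of $a/2+\mathbb Z$. Thus $\eta=1$ for even $a$ and $\eta=1/2$ for odd $a$. The set $a/2+\mathbb Z$ is closed under multiplication by $a$.

*Construction.* Put $S=K_0+1$, and take the gaps
$$1,\quad S,1,\ S,2,\ \dots,\ S,K_0,\quad(\text{padding}),\quad\gamma,\ \gamma+1.$$
The $K_0$ positions that follow the displayed copies of $S$ are called *free*. We choose $\gamma$ and the padding so that
$$\eta\sum_{1<i<s-1}R_{g_i}=R_\gamma-M_0-a/2+\eta. \tag{8}$$
This requires the padding to contribute the integer
$$E=\frac{R_\gamma-M_0-a/2+\eta}{\eta}-\sum_{j=1}^{K_0}(R_S+R_j)$$
to the sum. Take the least $\gamma$ for which $E\ge0$. Then $\gamma=O(K_0)$ and $E<R_{\gamma+1}$. The greedy algorithm writes $E$ using each of $R_1,\dots,R_\gamma$ at most $a$ times, and the indices it uses form the padding.

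Set $K=j_1$, so that $K=O(K_0^2)$. Let $d_1=a/2$ and $d_i=0$ for $i\ge2$. By (4), a vector supported on $J$ has $R\cdot x=N/2$ if and only if
$$\sum_iy_iR_{g_i}=0. \tag{9}$$
Define $\bar y$ by
$$\bar y_1=a/2,\qquad\bar y_i=\eta\ \ (1<i<s-1),\qquad\bar y_{s-1}=\eta a-1,\qquad\bar y_s=-\eta.$$
All entries lie in $a/2+\mathbb Z$, and all but the last are at least $\eta$. From (8) and $R_{\gamma+1}=aR_\gamma+1$ we get
$$\sum_i\bar y_iR_{g_i}=-M_0. \tag{10}$$

*Embedding.* Given $\xi\in\mathcal X_{K_0}(M_0)$, form $y$ by adding $\xi_j$ to $\bar y$ at the $j$th free position. By (10), $y$ satisfies (9).

We check (6). At a non-free position $i\ge2$, we have $y_i\le a\eta\le a^{g_{i-1}}y_{i-1}$. At a free position, $y_i\le\eta+M_0\le a^S\eta=a^{g_{i-1}}y_{i-1}$. Also $y_1=d_1$.

By (3), the corresponding $x$ is therefore a nonnegative integer vector with $R\cdot x=N/2$. Since $\mathcal X_{K_0}(M_0)$ contains $(M_0,0,\dots,0)$, it follows that $N$ is even and $M^*=N/2$.

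*Enforcement.* We now cut $\mathcal X_K(M^*)$ down to the embedded points.

1. Enforce $x_K+\sum_{j\notin J}x_j=0$. Then $y_1=a/2$, and every $y_i$ lies in $a/2+\mathbb Z$. By (6), if an entry of $y$ is nonnegative, so are all earlier entries. The same holds for positive entries.
2. If $y_s\ge0$, the left side of (9) is positive. Hence $y_s\le-\eta$. Enforce $y_s=-\eta$.
3. Suppose that $y_{s-1}\ge\bar y_{s-1}+1$. Then all earlier entries are at least $\eta$, so $y\ge\bar y$. By (10), the left side of (9) is at least $R_\gamma-M_0$, which is positive by (8). Hence $y_{s-1}\le\bar y_{s-1}$. Enforce equality. Now $y_{s-1}>0$, so $y\ge\bar y$.
4. Enforce $y_i=\bar y_i$ at all remaining non-free positions.

On the surviving set, the free entries of $y-\bar y$ form a nonnegative integer vector $\xi$. By (9) and (10), $R\cdot\xi=M_0$. Every embedded point survives, and $\xi$ is an affine function of $x$.

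Lemma 2 with $f=w^0\cdot\xi-C_0$ now gives an equivalent BLIND instance. Finally, $K=O(K_0^2)=O(m^4)$, which gives the ETH bound. ∎

Theorem 2 also concerns the network designer. The design analysis in [1] uses the smallest degree $a_{min}\ge2$ at which the attacker cannot blind the FC, and the algorithm there takes this number as given. By Theorem 2, even deciding whether $a_{min}=2$ is coNP-complete.

## IV. Computing the Optimal Byzantine Attack

The proof of Theorem 1 needs $m$ distinct gaps, and hence about $m^2$ levels. We now show that this quadratic loss is essentially unavoidable.

Introduce the surplus $x_0=R\cdot x-M$, with cost $w_0=0$. Put $(\epsilon_0,\mu_0)=(-1,1)$, and $(\epsilon_j,\mu_j)=(1,j)$ for $j\ge1$. Problem (2) then asks for a cheapest $x\in\mathbb Z_{\ge0}^{K+1}$ satisfying
$$\sum_{j=0}^K\epsilon_j(a^{\mu_j}-1)x_j=(a-1)M. \tag{11}$$
We call such vectors *feasible*.

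Let $x^*$ be the lexicographically smallest minimizer. Removing any Byzantine from $x^*$ drops the coverage below $M$, so $x_0^*<R_K$. Together with Lemma 1, this gives $x_j^*\le a^K$ for all $j$. We will use the following property twice:
$$\text{if }x^*+\delta\text{ and }x^*-\delta\text{ are both feasible, then }\delta=0. \tag{12}$$
Indeed, both vectors would be minimizers, and for $\delta\ne0$ one of them would precede $x^*$.

### A. Structure of an optimal attack

**Lemma 4.** *For every integer $L\ge1$, at most $r=2\lceil K/L\rceil+1$ entries of $x^*$ are at least $a^L$.*

*Proof.* Otherwise, three such entries have indices $1\le i<j<k$ with $k-i<L$. Let $\delta$ vanish except for
$$\delta_i=a^{k-i}-a^{j-i},\qquad\delta_j=1-a^{k-i},\qquad\delta_k=a^{j-i}-1.$$
Then $\delta_i+\delta_j+\delta_k=0$ and $\delta_ia^i+\delta_ja^j+\delta_ka^k=0$. All entries of $\delta$ are smaller than $a^L$ in absolute value, so $x^*\pm\delta$ are feasible. This contradicts (12). ∎

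The large entries may have up to $K+1$ digits each, too many to enumerate. We will guess only their leading digits and eliminate the others. Put
$$n=3K+4,\qquad U=(2K+3)n.$$
Let $Q$ be the least power of $a$ exceeding $2anU$, and fix $L$ with $a^L\ge Q$. A *guess* consists of:

- a set $\mathcal H\subseteq\{0,\dots,K\}$ with $|\mathcal H|\le r$;
- integers $0\le h_j\le K$ and $Q\le\tau_j<aQ$ for each $j\in\mathcal H$;
- an integer $b$ with $|b|\le(K+1)a^L$.

For a guess, define
$$\sigma=(a-1)M+b-\sum_{j\in\mathcal H}\epsilon_j(a^{\mu_j}-1)\tau_ja^{h_j},$$
and discard the guess if $|\sigma|\ge a^n$. Let $\sigma(Z)$ be the polynomial whose coefficients are the base-$a$ digits of $|\sigma|$, multiplied by the sign of $\sigma$. Thus $\sigma(a)=\sigma$. We write $\|\cdot\|$ for the sum of the absolute values of the coefficients.

We look for solutions of the form
$$x_j=u_j(a)\ \ (j\notin\mathcal H),\qquad x_j=\tau_ja^{h_j}+z_j(a)\ \ (j\in\mathcal H). \tag{13}$$
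Here $u_j$ has degree less than $\min\{L,K+1\}$ and coefficients in $\{0,\dots,a-1\}$. The polynomial $z_j$ has degree less than $h_j$ and integer coefficients of either sign. Suppose that, for some *carry* polynomial $\kappa$,
$$\sum_{j\notin\mathcal H}\epsilon_ju_j(a)=b, \tag{14}$$
$$\sum_{j\in\mathcal H}\epsilon_j(Z^{\mu_j}-1)z_j(Z)=\Psi(Z), \tag{15}$$
where
$$\Psi(Z)=\sigma(Z)+(Z-a)\kappa(Z)-\sum_{j\notin\mathcal H}\epsilon_jZ^{\mu_j}u_j(Z).$$
Setting $Z=a$ shows that (13) then satisfies (11).

### B. Eliminating the large entries

Equation (15) is a flow conservation law. Let $\mathcal A$ be the multigraph on the digit positions $\{0,\dots,n-1\}$ with an edge $(j,p)$ joining $p$ and $p+\mu_j$, for every $j\in\mathcal H$ and $0\le p<h_j$. The coefficient $z_{j,p}$ is a flow on this edge, and $\Psi$ prescribes the demands. We call the components of $\mathcal A$ *classes*.

Obtain $\mathcal A'$ from $\mathcal A$ by deleting the edge $(j,h_j-1)$ for each $j\in\mathcal H$ with $h_j\ge1$. The position $n-1$ is isolated. Let $\mathcal E$ contain one position from every other component of $\mathcal A'$. Finally, let $\mathcal Q$ be the multigraph whose vertices are the classes, with an edge from the class of $p$ to the class of $p+1$ for each $p\in\mathcal E$.

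**Lemma 5.** *If $p,p'<n-1$ lie in one component of $\mathcal A'$, then $p$ and $p'$ lie in one class, and so do $p+1$ and $p'+1$. The multigraph $\mathcal Q$ is connected, and a spanning tree omits at most $r$ of its edges.*

*Proof.* Every edge of $\mathcal A'$ is an edge of $\mathcal A$, and so is its shift by one position. This proves the first claim. Consequently, for every $p<n-1$, some edge of $\mathcal Q$ joins the classes of $p$ and $p+1$. So $\mathcal Q$ is connected.

If there are $\chi$ classes, then $\mathcal A'$ has at most $\chi+r$ components. Hence $|\mathcal E|\le(\chi-1)+r$. ∎

A *reduced solution* is a choice of the digit polynomials $u_j$ and of $\kappa=\sum_{p\in\mathcal E}\kappa_pZ^p$, with integers $|\kappa_p|\le U$, such that (14) holds and
$$\text{the coefficients of }\Psi\text{ sum to zero over each class.} \tag{16}$$
Fix a spanning forest of $\mathcal A$. By (16), equation (15) has a unique solution $z$ supported on this forest. We call the resulting vector (13) the *lift* of the reduced solution.

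**Lemma 6.** *For every guess, each lift is feasible, and its cost is an affine function of the coefficients of $u$ and $\kappa$. For some guess, $x^*$ is a lift.*

*Proof.* Up to sign, the flow on a forest edge is the sum of the coefficients of $\Psi$ on one side of that edge in its tree. It is therefore an integer and an affine function of $(u,\kappa)$, which proves the claim about the cost. Its absolute value is at most
$$\|\Psi\|\le(a-1)n+(a+1)nU+(K+1)(a-1)n\le2anU<Q. \tag{17}$$
Hence
$$|z_j(a)|\le(Q-1)a^{h_j}. \tag{18}$$
Since $\tau_j\ge Q$, the lift is nonnegative and therefore feasible.

Now take $\mathcal H=\{j:x_j^*\ge a^L\}$, which Lemma 4 permits. For $j\in\mathcal H$, choose $h_j$ so that $\tau_j=\lfloor x_j^*/a^{h_j}\rfloor$ lies in $[Q,aQ)$. Let $u^*$ and $z^*$ be the base-$a$ digit polynomials that represent $x^*$ in (13), and define $b$ by (14). This guess is not discarded, because $|\sigma|\le(2K+3)a^{2K+1}<a^n$.

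The polynomial
$$\Phi=\sum_{j\in\mathcal H}\epsilon_j(Z^{\mu_j}-1)z_j^*+\sum_{j\notin\mathcal H}\epsilon_jZ^{\mu_j}u_j^*-\sigma(Z)$$
has degree less than $n$ and vanishes at $a$. It satisfies $\|\Phi\|\le(2K+3)(a-1)n=(a-1)U$. So $\Phi=(Z-a)\kappa^*$ for an integer polynomial $\kappa^*$ of degree less than $n-1$. Since $\|\Phi\|\ge(a-1)\|\kappa^*\|$, we have $\|\kappa^*\|\le U$. The triple $(u^*,z^*,\kappa^*)$ satisfies (15), and hence (16).

For $p\in\mathcal E$, let $\kappa_p$ be the sum of the coefficients of $\kappa^*$ over the component of $\mathcal A'$ containing $p$. Then $|\kappa_p|\le U$. By Lemma 5, the polynomials $(Z-a)\kappa$ and $(Z-a)\kappa^*$ have the same sum over each class. Thus $(u^*,\kappa)$ is a reduced solution.

Its lift $x'$ agrees with $x^*$ outside $\mathcal H$. For $j\in\mathcal H$, (18) and $0\le z_j^*(a)<a^{h_j}$ give
$$|x_j'-x_j^*|\le Qa^{h_j}\le x_j^*.$$
So both $x'$ and $2x^*-x'$ are feasible, and (12) yields $x'=x^*$. ∎

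### C. Algorithm for the optimal attack

**Algorithm 1: Minimum-cost coverage**

1. Set $L=\log_aQ+\big\lceil\sqrt{K\log(aK)/\log a}\,\big\rceil$ and $r=2\lceil K/L\rceil+1$.
2. For each guess that is not discarded, construct $\mathcal Q$ and a spanning tree of it.
3. For each assignment of carries in $[-U,U]$ to the edges outside this tree, find the completion to a reduced solution with the cheapest lift, if one exists. Use the dynamic program of Appendix B.
4. Return the cheapest lift found.

**Theorem 3.** *For all $a,K\ge2$ and $1\le M\le M^*$, Algorithm 1 computes a minimizer of (2). An optimal attack can therefore be computed deterministically in time*
$$2^{O\left(\sqrt{K\log a\,\log(aK)}\right)}\,\ell^{O(1)}.$$
*For fixed $a$, this is $2^{O(\sqrt{\log N\log\log N})}\ell^{O(1)}$.*

*Proof.* Correctness follows from Lemma 6. Since $Q=O(a^2K^3)$, there are $(aK)^{O(r)}a^{O(L)}$ guesses. By Lemma 5, Step 3 examines at most $(2U+1)^r$ assignments for each guess. Each assignment takes time polynomial in $K$, $a^L$ and $\ell$.

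For the chosen $L$, both $r\log(aK)$ and $L\log a$ are
$$O\Big(\sqrt{K\log a\,\log(aK)}+\log(aK)\Big).$$
The first term dominates, because $\log(aK)\le K\log a$. Binary search on $M$ adds a factor $O(K\log a)$. ∎

The same method treats moderate cost ratios in polynomial time.

**Corollary 1.** *An optimal attack can be computed in time polynomial in $a$, $\ell$ and $\rho=c_1/c_K$.*

*Proof.* The $a$ nodes at level 1 cover the whole network, so $x^*$ contains at most $a\rho$ Byzantines. Take the least $L$ with $a^L\ge Q$ and $a^L>a\rho$. Only the surplus $x_0^*$ can reach $a^L$, so Lemmas 5 and 6 apply with $r=1$. The running time $(aK)^{O(r)}a^{O(L)}\ell^{O(1)}$ is then polynomial. ∎

## V. Conclusion

Counting each relay's own decision turns a polynomial-time knapsack problem into an NP-hard one, for every fixed degree. For fixed degree the problem remains solvable in time $N^{o(1)}\ell^{O(1)}$, and under ETH its complexity is $\exp((\log N)^{1/2+o(1)})$. The lower bounds concern exact optimization on deep trees. They are not a security guarantee, since standard knapsack approximation schemes [15] find nearly maximal coverage efficiently.

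Our bounds for the optimal attack differ by a factor $\sqrt{\log\log N}$ in the exponent. For blinding alone, we place the exponent of $\log N$ only between $1/4$ and $1/2$. It is also open whether the upper bound extends to the trees of [4], whose degree varies from level to level.

## Appendix A: Proof of Lemma 2

Scale the functions by positive integers so that they have integer coefficients. Entries of points of $\mathcal X_K(M)$ are at most $M$. We can therefore compute an integer $W$ that exceeds $|f|+\sum_i|f_i|$ on this set. Put
$$F=f+\sum_{i=1}^qW^{q+1-i}f_i.$$
On $\mathcal X'$ we have $F=f$. At any other point of $\mathcal X_K(M)$, the first nonzero $f_i$ is at least $1$, so
$$F\ge W^{q+1-i}-W^{q-i}(W-1)>0.$$

Write $F(x)=\phi\cdot x-\phi_0$, and let $\omega=\max_{j\ge1}|\phi_j|$. Set
$$\Lambda=(M+2)\omega+|\phi_0|+1,\qquad w_j=\Lambda R_j+\phi_j,\qquad C=\Lambda M+\phi_0.$$
The costs are positive and strictly increasing, because $\Lambda>2\omega$. If $R\cdot x\ge M+1$, then $w\cdot x\ge(\Lambda-\omega)(M+1)>C$. If $R\cdot x=M$, then $w\cdot x-C=F(x)$. Both claims follow, and all numbers have polynomial length. ∎

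## Appendix B: The Dynamic Program

Fix a guess and the carries outside the spanning tree of $\mathcal Q$. Each digit $u_{j,q}$ occurs in only one equation of (16), namely that of the class of $\mu_j+q$. Assign the digit to that class. Each remaining carry occurs only in the equations at the two ends of its tree edge. By Lemma 6, the objective is a constant plus one linear term for each variable.

Root the tree and process it from the leaves. For each class, tabulate the least cost of the variables in its subtree, subject to the equations (16) of that subtree. The table has two indices: the carry on the edge to the parent, and the subtree's contribution to the left side of (14).

To build a table, add the children and the assigned digits one at a time. Keep track of the partial sums in the class equation and in (14). The first is smaller than $Q\le a^L$ in absolute value, by the estimate in (17). The second is at most $(K+1)a^L$ in absolute value.

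All tables thus have size polynomial in $K$ and $a^L$. At the root, take the entry whose contribution to (14) equals $b$, and recover the solution by backtracking. ∎
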